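# Timing Regret Is All or Nothing: A Sharp Observation Threshold in Prediction-Driven Allocation

Claude

*Autonomous unpublished manuscript*

*How Long a Prefix Must Be to Settle When to Act*

## Abstract

A planner can treat a fraction $\beta$ of a population on one date before a horizon $T$, and must choose that date from $\tau$ periods of observation. AlHamidi, Khanbayov, Serpedin, and Kurban showed that two indistinguishable populations can force positive relative regret at every sample size. Their bound never exceeds $1/2$ and leaves open how much observation removes the loss. We show that the worst-case regret floor has a sharp threshold. Put $k=\log(1/\beta)/\log\log(1/\beta)$ and
$$
\tau^\star=\frac1\pi\int_0^1\min\Big\{T,\frac{k}{p(2-p)}\Big\}\frac{dp}{\sqrt{p(1-p)}}.
$$
As $\beta\to0$ and $T\to\infty$ at arbitrary relative rates, the floor tends to one for $\tau\le(1-\varepsilon)\tau^\star$ and to zero for $\tau\ge(1+\varepsilon)\tau^\star$. When $k=o(T)$, the threshold is asymptotic to $\sqrt{8kT}/\pi$. Above it, one may fit any compatible population and choose its earliest nearly optimal date. At a fixed horizon, the worst-case floor over budgets, for dates still available, is exactly $1-1/(T-\tau)$.

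## 1 Introduction

Consider a housing agency that can protect a small fraction of its tenants from eviction. Missed payments gradually show who is at risk, while evictions remove the tenants who most needed help. The agency can follow one cohort for a while before fixing an intervention date for later cohorts. It needs to know how long that study must run.

AlHamidi et al. [1] proved that a study of length $\tau$ reveals exactly the first $2\tau-1$ moments of the risk distribution. Their irreducible-regret theorem converts any pair of populations with those moments in common into a lower bound on timing regret. The largest bounds they exhibit fall from $6.34\%$ at $\tau=2$ to $0.47\%$ at $\tau=4$. The theorem does not say how large the floor can be over a whole moment class, and it gives no upper bound.

We therefore ask: *how many periods must be observed before a nearly optimal date can be chosen for every risk distribution?* For small budgets and long horizons, we find this number, including its leading constant.

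> **Key message.** Slightly below a critical observation length, every rule can lose almost all attainable welfare, whatever the sample size. Slightly above it, a simple rule with enough data loses almost none.

We make three contributions.

1. **A sharp threshold.** The worst-case regret floor falls from one to zero at the explicit length $\tau^\star$. The lower bound also holds when only dates that have not yet passed are compared.
2. **A rule that attains it.** Above the threshold, the earliest nearly optimal date of any compatible population is nearly optimal for all of them. No smoothness or tail assumption is needed.
3. **An exact fixed-horizon floor.** For every $\tau<T$, the supremum over budgets of the available-date floor is $1-1/(T-\tau)$, the guarantee of a uniform guess.

## 2 Related work

**Identification and extrapolation.** The allocation model is due to Shirali, Procaccia, and Abebe [2], who treat the risk distribution as known. The moment characterization and the two-population bound of [1] are our starting point. For ordinary binomial mixtures, Singh and Singh [3] compute identified intervals for horizon survival $\mathbb E[(1-p)^T]$. Zhang, Wen, and Chen [4] show that, given $n$ moments, the worst-case width of this interval tends to one if $n=o(\sqrt T)$ and is at most $4e^{-n^2/T}$. The square-root scale goes back to Newman and Rivlin [5].

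These results concern one linear functional. Allocation welfare is nonlinear, is at most $\beta$, and is judged in relative terms. Our threshold shows that timing can remain impossible well after horizon survival is determined to small additive error. It also shows that timing becomes possible before an additive error $e^{-\Theta(\tau^2/T)}$ falls below the budget.

**Decisions under partial identification.** Randomized minimax-regret rules under ambiguity are studied in [6, 7], among others. The reduction to a game over an identified set is standard. Our work lies in evaluating that game for allocation timing. One step uses geometrically spaced alternatives, an idea familiar from randomized online search [8].

**Weighted approximation.** We borrow two methods from logarithmic potential theory: representing a weight as a potential, and placing polynomial zeros at equal increments of its measure [9, 10]. The role of the conjugate function parallels its role in the Beurling–Malliavin theorem [11]. The forced smallness of polynomials near a high-order zero of their bound is related to Lorentz's incomplete polynomials [12]. We prove the required versions directly, because they must be uniform in $T/k$.

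## 3 Problem Setup

We use the canonical model of [1]. Risks $p$ are drawn independently from a distribution $Q$ on $[0,1]$. Write $q=1-p$. In each period an active individual emits a warning with probability $p$ and then, independently, fails with probability $p$. The probabilities of being active at date $t$ with exactly $j$ warnings, and with at least $j$ warnings, are
$$
\ell_{t,j}(p)=\binom tj p^jq^{2t-j-1},\qquad H_{t,j}=\sum_{i\ge j}\ell_{t,i}.
$$
Both are zero for $j>t$.

Treatment at date $t\in\{1,\dots,T-1\}$ has benefit $u^t(p)=1-q^{T-t}$. A budget $\beta$ is spent in descending order of warning count, uniformly within ties. As shown in [1, Appendix B.2], this order is optimal and welfare satisfies
$$
\begin{aligned}
W^t(Q)&=\max\Big\{\sum_jf_j\mathbb E_Q[\ell_{t,j}u^t]:0\le f_j\le1,\ \sum_jf_j\mathbb E_Q[\ell_{t,j}]\le\beta\Big\}\\
&=\min_{0\le\lambda\le1}\Big\{\lambda\beta+\sum_j\big(\mathbb E_Q[\ell_{t,j}(u^t-\lambda)]\big)_+\Big\}.
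\end{aligned}\tag{1}
$$
In particular, $W^t\le\beta$ and $W^t$ is weakly continuous in $Q$. Put $W^\star=\max_tW^t$ and $R_Q(t)=1-W^t(Q)/W^\star(Q)$.

The planner sees $N$ independent records of length $\tau$, where $1\le\tau\le T-1$. Each record stops before the period-$\tau$ failure draw. By the information-accrual lemma of [1], two populations have the same record law exactly when their moments agree through degree $2\tau-1$. We call such populations *compatible*. For a class $\mathcal M$ of all populations with given moments and positive optimal welfare, define
$$
\rho(\mathcal M)=\min_\pi\sup_{Q\in\mathcal M}\sum_t\pi(t)R_Q(t),
\qquad
\rho(\tau,T,\beta)=\sup_{\mathcal M}\rho(\mathcal M),
$$
where $\pi$ ranges over distributions on dates. Any rule induces the same $\pi$ throughout $\mathcal M$. Thus $\rho(\mathcal M)$ is the exact minimax expected regret on $\mathcal M$ for every $N$.

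As in [1], unrestricted dates are recommendations for a future population with the same risk distribution. The available-date floor $\rho_{\rm av}$ is defined in the same way, with both the choice and the optimum restricted to $\{\tau,\dots,T-1\}$.

The theorem of [1] states that $\rho(\mathcal M)\ge\zeta/2$ for any $Q_0,Q_1\in\mathcal M$, where $\zeta=\min_t\{R_{Q_0}(t)+R_{Q_1}(t)\}$. Evaluating at an optimal date of $Q_0$ shows that $\zeta/2\le1/2$.

## 4 Observation Length and the Limits of Allocation Timing

Parametrize risk by $p=\sin^2(\theta/2)$ and put $z=p(2-p)=1-q^2$. Define
$$
\Lambda(x)=\frac1\pi\int_0^\pi\min\{T,x/z\}\,d\theta,
\qquad
k=\frac{\log(1/\beta)}{\log\log(1/\beta)},
\qquad
\tau^\star=\Lambda(k).
$$
Roughly, $k$ is the warning count reached by the top $\beta$ fraction of a population with risks of order $1/T$. The probability of being active with that count peaks near date $k/z$. The threshold averages this date over the arcsine law, after capping it at the horizon.

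The function $\Lambda$ is concave and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(x)=T$ for $x\ge T$. Since $\theta^2/\pi^2\le z\le\min\{1,\theta^2/2\}$,
$$
\max\Big\{x,\frac{\sqrt{2xT}}\pi\Big\}\le\Lambda(x)\le2\sqrt{xT}\qquad(0\le x\le T).\tag{2}
$$
Rescaling $\theta$ by $\sqrt{k/T}$ and using dominated convergence gives
$$
\tau^\star\sim\frac{2\sqrt2}{\pi}\sqrt{\frac{T\log(1/\beta)}{\log\log(1/\beta)}}\qquad\text{when }k=o(T).
$$
The results below are proved in the appendices.

### 4.1 What a long prefix reveals

Let $\Pi_n$ be the polynomials of degree at most $n$, and put $\bar H_{t,j}=t^{-1}\sum_{s=1}^tH_{s,j}$.

**Lemma 1 (Relative extrapolation).** *Fix $\varepsilon\in(0,1)$ and let $K=\lceil(1+\varepsilon/4)k\rceil$. There is $c>0$ such that the following holds for all sufficiently small $\beta$, whenever $(1+\varepsilon)\tau^\star\le\tau<T$. For each date $t$ and each $0\le j\le K$, some $P,P'\in\Pi_{2\tau-1}$ satisfy*
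$$
|H_{t,j}-P|\le e^{-ck}\bar H_{t,j},\qquad
|H_{t,j}u^t-P'|\le e^{-ck}\bar H_{t,j}u^t\qquad\text{on }[0,1].
$$

The error is measured against the same warning group at earlier dates. The bound therefore remains useful when that group is rare or its benefit is tiny.

### 4.2 What this determines about welfare

**Proposition 2 (Agreement until saturation).** *Fix $\varepsilon,\sigma\in(0,1)$ and suppose $(1+\varepsilon)\tau^\star\le\tau<T$. For compatible $Q,Q'$, let $d_0$ be the first date at which either has welfare above $(1-\sigma)\beta$. Set $d_0=T-1$ if there is no such date. Then, as $\beta\to0$,*
$$
\max_{t\le d_0}|W^t(Q)-W^t(Q')|\le o(1)\max\{W^\star(Q),W^\star(Q')\},
$$
*uniformly in $T,\tau,Q,Q'$.*

Later dates need no control, since no date yields more than $\beta$.

### 4.3 Consequences for timing regret

**Theorem 3 (Sharp threshold for irreducible regret).** *For every $\varepsilon\in(0,1)$ there are $\beta_0>0$ and $T_0$ such that the following holds for all $\beta\le\beta_0$, $T\ge T_0$, and $1\le\tau<T$.*

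*(a) If $\tau\le(1-\varepsilon)\tau^\star$, then $\rho(\tau,T,\beta)\ge1-\varepsilon$ and $\rho_{\rm av}(\tau,T,\beta)\ge1-\varepsilon$. Both bounds are witnessed by a finite compatible family whose size depends only on $\varepsilon$.*

*(b) If $\tau\ge(1+\varepsilon)\tau^\star$, then $\rho(\tau,T,\beta)\le\varepsilon$. Specifically, for any $Q$ with positive mean risk, the date*
$$
d(Q)=\min\{t:W^t(Q)\ge(1-\varepsilon/2)W^\star(Q)\}
$$
*has regret at most $\varepsilon$ under every population compatible with $Q$.*

*(c) In the setting of (b), let $\hat Q_N$ minimize the Euclidean distance between its record probabilities and the observed frequencies. For each true population with positive mean risk, almost surely $d(\hat Q_N)$ has regret at most $\varepsilon$ for all large $N$.*

At a fixed horizon, the worst case can be evaluated exactly.

**Theorem 4 (Exact available-date floor).** *For all $1\le\tau<T$,*
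$$
\sup_\beta\rho_{\rm av}(\tau,T,\beta)=\lim_{\beta\to0}\rho_{\rm av}(\tau,T,\beta)=1-\frac1{T-\tau}.
$$
*Moreover, $\liminf_{\beta\to0}\rho(\tau,T,\beta)\ge1-1/(T-\tau)$.*

For example, at $T=20$ and $\tau=4$ the available-date floor approaches $93.75\%$ as the budget shrinks.

## 5 Conclusion

For scarce budgets and long horizons, the worst-case value of observation is concentrated near one length. Before $\tau^\star$, no sample size guarantees a fixed positive share of optimal welfare. After it, the earliest nearly optimal date of any compatible fit secures almost all of it.

These are worst-case statements, and particular moment classes can be much easier. Theorem 3 is asymptotic and gives no numerical prediction for the benchmark budgets of [1]. Its upper bound concerns unrestricted dates, and part (c) is pointwise in the population. We do not determine the width of the transition or a matching threshold upper bound under the available-date normalization.

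## Appendix A. Kernels, weights, and approximation

We regard functions of $p$ as even, $2\pi$-periodic functions of $\theta$. Members of $\Pi_n$ then correspond to even trigonometric polynomials of degree at most $n$. The positive constants $C,c$ may change between lines and never depend on $T$, $\tau$, $\beta$, or the population.

### A.1 Cohort weights

For $0\le j\le t\le T-1$, define
$$
\omega_{t,j}=\prod_{s=j+1}^t\max\Big\{q^2,\frac{s-j}{s+1}\Big\}
=\max_{j\le s\le t}\frac{\binom{s+1}{j+1}}{\binom{t+1}{j+1}}\,q^{2(s-j)}.
$$
The equality holds because $(s-j)/(s+1)=\binom s{j+1}/\binom{s+1}{j+1}$ increases with $s$. For $j\ge1$, put
$$
V_{t,j}=\binom tjp^jq^{j-1}\omega_{t,j}=\max_{j\le s\le t}\frac{s+1}{t+1}\ell_{s,j}.
$$
Also put $S_r=\sum_{i=0}^{r-1}q^i$, so that $u^t=pS_{T-t}$.

**Lemma 5.** *For $1\le j\le t<T$ and $1\le r\le T$,*
$$
H_{t,j}\le4jV_{t,j},\qquad V_{t,j}\le(j+1)\bar H_{t,j},\qquad r\omega_{r-1,0}\le S_r\le8r\omega_{r-1,0}.
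$$

*Proof.* Splitting by the date of the $j$th warning gives
$$
H_{t,j}=\sum_{s=j}^t\binom{s-1}{j-1}p^jq^{s+t-j-1}.\tag{3}
$$
Let $s'=\lfloor(s+t)/2\rfloor\ge\max\{s,t/2\}$. The $s$th term is at most $(j/s')\ell_{s',j}\le(4j/t)V_{t,j}$, which proves the first bound. The second follows from
$$
\sum_{i=j}^s\ell_{i,j}\ge\binom{s+1}{j+1}p^jq^{2s-j-1}=\frac{s+1}{j+1}\ell_{s,j}.
$$

Finally, $r\omega_{r-1,0}=\max_{0\le s<r}(s+1)q^{2s}\le S_r$. Taking $s+1=\min\{r,\lceil1/(4p)\rceil\}$ gives $q^{2s}\ge1/2$ and $s+1\ge S_r/4$. ∎

### A.2 The degree of a weight

Suppose that $\log F$ is the restriction to the real line of
$$
U_F(\zeta)=\text{const}+\int\log\Big|\sin\frac{\zeta-\varphi}2\Big|\,d\mu_F(\varphi),
$$
where $\mu_F$ is a positive measure on the circle. Call half the mass of $\mu_F$ the *degree* of $F$. Degrees add under multiplication. The functions $p$ and $q$ have measures $2\delta_0$ and $2\delta_\pi$.

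Let $\mathcal P_y$ denote Poisson convolution, with Fourier multiplier $e^{-|l|y}$ at frequency $l$. The Fourier series of the logarithmic kernel and the identity $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$ give
$$
U_F(\theta+\mathrm iy)=\mathcal P_{|y|}[\log F](\theta)+|y|\deg F\ \ge\ \log F(\theta).\tag{4}
$$

For $0<\alpha<\pi$, the function $F=\max\{q,\cos^2(\alpha/2)\}$ has degree $\alpha/\pi$, and $\mu_F$ has density
$$
m_\alpha(\varphi)=\frac{\tan(\varphi/2)}{\pi^2}\log\left|\frac{\sin((\alpha+\varphi)/2)}{\sin((\alpha-\varphi)/2)}\right|\ge0\qquad(|\varphi|<\pi).\tag{5}
$$
To verify this, note that $(\log F)'=-\tan(\varphi/2)\mathbf 1_{|\varphi|<\alpha}$ and
$$
\tan\frac\varphi2\cot\frac{\varphi-\theta}2=1+\tan\frac\theta2\Big(\cot\frac{\varphi-\theta}2+\tan\frac\varphi2\Big).
$$
The conjugate function of $(\log F)'$ is therefore
$$
\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\alpha}^\alpha\tan\frac\varphi2\cot\frac{\varphi-\theta}2\,d\varphi=\frac\alpha\pi-\pi m_\alpha(\theta).
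$$
It has mean zero, so $m_\alpha$ has mass $2\alpha/\pi$. Its Fourier coefficients are $|l|$ times those of $\log F$. Convolution with the logarithmic kernel has multiplier $-\pi/|l|$ for $l\ne0$, which proves the representation.

Now define $\alpha_s\in(0,\pi)$ by $z(\alpha_s)=(j+1)/(s+1)$. The weight $\omega_{t,j}$ has density $2\sum_{s=j+1}^tm_{\alpha_s}$, and
$$
\deg\omega_{t,j}=\frac2\pi\int_0^\pi\#\{s:j<s\le t,\ s+1<(j+1)/z\}\,d\theta.
$$
Counting these integers gives
$$
\deg\omega_{t,j}\le2\Lambda(j+1)-2(j+1),\qquad
\deg\omega_{T-1,j}\ge2\Lambda(j+1)-2(j+2).\tag{6}
$$
Both sides of Theorem 3 obtain their threshold from (6).

### A.3 Approximation just above the degree

**Lemma 6.** *For each $a\in(0,1)$ there are $c>0$ and $\kappa_0$ with the following property. Let $\kappa_0\le\kappa\le T$, and let $\omega$ be a product of at most two weights $\omega_{t,j}$ with $j+1\le\kappa$. Let $g$ be a polynomial in $q$ of degree at most $2T$, with nonnegative coefficients and $g\le\omega$ on $[0,1]$. Then some polynomial $P$ of degree at most $\deg\omega+2a\sqrt{\kappa T}$ satisfies $|g-P|\le e^{-c\kappa}\omega$ on $[0,1]$.*

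*Proof.* Put $h=\sqrt{\kappa/T}$ and $D=\lceil\deg\omega+a\sqrt{\kappa T}\rceil$. By (2) and (6), $D\le C\kappa/h$. Add a uniform measure to $\mu_\omega$ to obtain a measure $\mu$ of mass $2D$. Suitably normalized, its potential is
$$
U(\theta+\mathrm iy)=U_\omega(\theta+\mathrm iy)+(D-\deg\omega)|y|.
$$

**Growth away from the real line.** As a function of $q$, $\log\omega$ is $8T$-Lipschitz, since $\sum_{s=j+1}^t\sqrt{(s+1)/(s-j)}\le2T$. For $0<\eta\le1$, put $\Delta=\sinh^2(\eta/2)$. Then $|q(\theta\pm\mathrm i\eta)|=q(\theta)+\Delta$. Viewing $g$ as a function of $q$ and using its nonnegative coefficients,
$$
|g(q(\theta\pm\mathrm i\eta))|\le(1+\Delta)^{2T}g(\min\{q(\theta)+\Delta,1\})\le e^{10T\Delta}\omega(\theta).
$$
By (4), $U(\theta\pm\mathrm i\eta)\ge\log\omega(\theta)+a\eta\sqrt{\kappa T}$. Take $\eta=ah/10$. Since $10\Delta\le3\eta^2$,
$$
|g(\zeta)|e^{-U(\zeta)}\le e^{-a^2\kappa/20}\qquad(|\operatorname{Im}\zeta|=\eta).\tag{7}
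$$

**Growth near the real line.** In each weight, the number of indices with $\alpha_s>|\theta|$ is at most $\min\{T,\kappa q^2/p\}$. Each contributes $2\sqrt{p/q}$ to the absolute derivative of $\log\omega$ in $\theta$. Hence
$$
|(\log\omega)'|\le C\kappa\min\{h^{-1},|\theta|^{-1}\},\qquad\|(\log\omega)'\|_2^2\le C\kappa^2/h.
$$
Cauchy–Schwarz applied to the Fourier series gives $\|\mathcal P_y\psi-\psi\|_\infty\le C\sqrt y\,\|\psi'\|_2$. For $y_0=h/\kappa^2$, equation (4) now yields
$$
U(\theta+\mathrm iy_0)\le\log\omega(\theta)+C.\tag{8}
$$

**Placing the zeros.** Choose distinct points $\varphi_1,\dots,\varphi_{2D}$ that divide the circle into arcs of $\mu$-mass one. Let $\Phi(\zeta)=\prod_l\sin((\zeta-\varphi_l)/2)$, a trigonometric polynomial of degree $D$. For smooth periodic $f$, comparison with the average of the two endpoint values on each arc gives
$$
\Big|\sum_lf(\varphi_l)-\int f\,d\mu\Big|\le\tfrac12\operatorname{Var}f,
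$$
where $\operatorname{Var}$ is total variation.

Fix a real $\theta$ and $\zeta=\theta'\pm\mathrm i\eta$. Let $d$ be the circular distance between $\theta$ and $\theta'$, and take
$$
f(\varphi)=\frac12\log\frac{\cosh y_0-\cos(\theta-\varphi)}{\cosh\eta-\cos(\theta'-\varphi)}.
$$
Unless $f$ is constant, it takes each value at most twice, so $\operatorname{Var}f\le2(\max f-\min f)$. Up to absolute factors, $e^{f(\varphi)}$ equals $(y_0+\operatorname{dist}(\theta,\varphi))/(\eta+\operatorname{dist}(\theta',\varphi))$. For large $\kappa$ we have $y_0\le\eta$, so this ratio lies between $y_0/(\eta+d)$ and $1+d/\eta$. Using $|\Phi(\theta)|\le|\Phi(\theta+\mathrm iy_0)|$ and (8), we obtain
$$
\Big|\frac{\Phi(\theta)}{\Phi(\zeta)}\Big|\le C\kappa^2(1+d/\eta)^2\,\omega(\theta)\,e^{-U(\zeta)}.\tag{9}
$$

**Interpolation.** Put $b=\lceil1/\eta\rceil$ and $J(\zeta)=\big(\sin(b\zeta/2)/(b\sin(\zeta/2))\big)^4$. This is a trigonometric polynomial of degree at most $2/\eta$, with $J(0)=1$. Define
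$$
\mathcal R(\theta)=\frac1{4\pi\mathrm i}\oint g(\zeta)\frac{\Phi(\theta)}{\Phi(\zeta)}J(\zeta-\theta)\cot\frac{\zeta-\theta}2\,d\zeta,
$$
where the contour is the positively oriented boundary of $|\operatorname{Im}\zeta|<\eta$ modulo $2\pi$.

If $\theta$ is not a node, the pole at $\theta$ contributes $g(\theta)$. The pole at $\varphi_l$ contributes a constant multiple of $\Phi(\theta)J(\varphi_l-\theta)\cot((\varphi_l-\theta)/2)$. Thus $g-\mathcal R$ is a trigonometric polynomial of degree at most $D+2/\eta$. For large $\kappa$, this is at most $\deg\omega+2a\sqrt{\kappa T}$.

On the contour, $|J(\zeta-\theta)|\le C(1+d/\eta)^{-4}$ and the cotangent is at most $C/\eta$ in modulus. Equations (7) and (9) give $|\mathcal R|\le C\kappa^2e^{-a^2\kappa/20}\omega$. Take $P$ to be the even real part of $g-\mathcal R$. ∎

## Appendix B. Above the threshold

Here $(1+\varepsilon)\tau^\star\le\tau<T$. By (2), this forces $(1+\varepsilon)k<T$. Limits are taken as $\beta\to0$, with $\varepsilon$ and $\sigma$ fixed, and are uniform in everything else.

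### B.1 Proof of Lemma 1

Use Lemma 6 with $\kappa=K+1$ and $a=\varepsilon/12$, and put $r=T-t$. The case $j>t$ is trivial.

For $1\le j\le t$, equation (3) gives $H_{t,j}=\binom tjp^jq^{j-1}g$, where $g$ has nonnegative coefficients in $q$. Both $g$ and $gS_r$ have degree at most $2T$. By Lemma 5,
$$
g\le4j\,\omega_{t,j},\qquad gS_r\le32jr\,\omega_{t,j}\,\omega_{r-1,0}.
$$
Apply Lemma 6 to $g/(4j)$ and $gS_r/(32jr)$, and restore the prefactors, including the factor $p$ in $u^t=pS_r$. By Lemma 5, the errors are at most $32j(j+1)e^{-c\kappa}$ times $\bar H_{t,j}$ and $\bar H_{t,j}u^t$, respectively.

For $j=0$, take $g=H_{t,0}=q^{t-1}$. The same argument applies because $g\le8\omega_{t-1,0}$ and $\omega_{t-1,0}\le S_t/t=\bar H_{t,0}$.

By (2), (6), and concavity of $\Lambda$, every resulting degree is at most
$$
2\Lambda(K+1)+8\sqrt T+1+2a\sqrt{(K+1)T}\le(2+\varepsilon+o(1))\tau^\star\le2\tau-1.
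$$
Decreasing $c$ absorbs the polynomial factors in $j$. ∎

### B.2 Many warnings imply nearly full benefit

**Lemma 7.** *Let $t_0=T-\lceil T/\log k\rceil$. For every population $Q$ and date $t$,*
$$
W^{\min\{t,t_0\}}(Q)\ge\min\{\beta,\mathbb E_QH_{t,K}\}-o(\beta).
$$

*Proof.* Put $K'=\lceil(1+\varepsilon/8)k\rceil$ and first let $t\le t_0$. Risks $p\ge(\log k)^2/T$ have $u^t(p)\ge1-1/k$. For smaller risks,
$$
H_{t,K'}(p)\le\frac{(\log k)^{2K'}}{K'!}=\beta^{1+\varepsilon/8+o(1)}=o(\beta).
$$
In (1), treat the largest affordable common fraction of the cohorts with at least $K'$ warnings. This gives
$$
W^t(Q)\ge\min\{\beta,\mathbb E_QH_{t,K'}\}-o(\beta),
$$
which suffices because $K'\le K$.

Now let $t>t_0$, and condition on survival to $t$ with $i\ge K$ warnings. The warning dates are exchangeable, so the expected number after $t_0$ is $i(t-t_0)/t=o(i)$. By Markov's inequality, at least $K'$ warnings occurred by $t_0$ with probability $1-o(1)$. Hence $H_{t_0,K'}\ge(1-o(1))H_{t,K}$, and the last display at $t_0$ completes the proof. ∎

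### B.3 Proof of Proposition 2

Extend $H_{t,x}$ and $\bar H_{t,x}$ to real $x\ge0$ by linear interpolation in $x$. Then $H_{t,x}$ is the treatment probability of a policy with a fractional boundary cohort. Lemma 1 extends by linearity to $0\le x\le K$. Compatible populations integrate its polynomials equally, so
$$
\begin{aligned}
|(\mathbb E_Q-\mathbb E_{Q'})H_{t,x}|&\le e^{-ck}(\mathbb E_Q+\mathbb E_{Q'})\bar H_{t,x},\\
|(\mathbb E_Q-\mathbb E_{Q'})[H_{t,x}u^t]|&\le e^{-ck}(\mathbb E_Q+\mathbb E_{Q'})[\bar H_{t,x}u^t].
\end{aligned}\tag{10}
$$

Write $\bar W=\max\{W^\star(Q),W^\star(Q')\}$ and fix $t\le d_0$. Both populations have $W^s\le(1-\sigma)\beta$ for $s<t$. Let $x\ge0$ be the smallest number for which both satisfy $\mathbb EH_{t,x}\le\beta$.

**Case $x\le K$.** We claim that, under either population and for all $s\le t$,
$$
\mathbb EH_{s,x}\le\beta/\sigma,\qquad\mathbb E[H_{s,x}u^t]\le\bar W/\sigma.\tag{11}
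$$
For the first bound, suppose $b=\mathbb EH_{s,x}>\beta$, so that $s<t$. Treating a fraction $\beta/b$ of this group is feasible in (1). Therefore $\mathbb E[H_{s,x}u^s]\le(1-\sigma)b$. Anyone in the group who survives to $T$ also qualifies at $t$, so
$$
\sigma b\le\mathbb E[H_{s,x}q^{T-s}]\le\mathbb EH_{t,x}\le\beta.
$$
This proves the first bound. Treating a fraction $\sigma$ of the group is consequently feasible, and $u^t\le u^s$ gives the second.

By (10) and (11), the two masses $\mathbb EH_{t,x}$ differ by $o(\beta)$, and the two benefits $\mathbb E[H_{t,x}u^t]$ differ by $o(\bar W)$. If $x=0$, these benefits are the welfare values. If $x>0$, one mass equals $\beta$ and the other is some $b\in[(1-o(1))\beta,\beta]$. Each benefit is the optimal welfare for a budget equal to its mass. By scaling in (1), welfare at budget $b$ lies between $(b/\beta)W^t$ and $W^t$. The welfare values therefore differ by $o(\bar W)$.

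**Case $x>K$.** Now $b=\max\{\mathbb E_QH_{t,K},\mathbb E_{Q'}H_{t,K}\}>\beta$. Lemma 7 forces $t\le t_0$, since otherwise one population would have welfare $(1-o(1))\beta$ at $t_0<t$. For the same reason, both have $\mathbb EH_{s,K}\le\beta$ for all $s<t$.

By (10), the two masses at date $t$ differ by at most $2e^{-ck}b$. Both are therefore at least $(1-o(1))\beta$. Lemma 7 places both welfare values, and hence $\bar W$, in $[(1-o(1))\beta,\beta]$. ∎

### B.4 Proof of Theorem 3(b) and (c)

Take $\sigma=\varepsilon/4$ and compatible $Q,Q'$. Proposition 2 gives
$$
\max_{t\le d_0}W^t(Q)\ge(1-\sigma-o(1))\bar W.\tag{12}
$$
Indeed, either the curves agree to within $o(\bar W)$ at all dates, or one exceeds $(1-\sigma)\beta\ge(1-\sigma)\bar W$ at $d_0$. Thus $d(Q)\le d_0$ for small $\beta$.

Any $d\le d_0$ with $W^d(Q)\ge(1-2\sigma)W^\star(Q)$ satisfies
$$
W^d(Q')\ge\big((1-2\sigma)(1-\sigma)-o(1)\big)\bar W\ge(1-\varepsilon)W^\star(Q').\tag{13}
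$$
This proves (b).

For (c), let $Q'$ be the true population. Almost surely the record frequencies converge, so every weak limit point of $\hat Q_N$ is compatible with $Q'$. If regret exceeded $\varepsilon$ infinitely often, compactness would give a subsequence with $\hat Q_N\to Q$ and $d(\hat Q_N)$ equal to a fixed date $d$ of regret above $\varepsilon$.

Continuity gives $W^d(Q)\ge(1-2\sigma)W^\star(Q)$. By (12), some date at most $d_0$ satisfies this inequality strictly, so it eventually qualifies under $\hat Q_N$. Hence $d\le d_0$, and (13) gives a contradiction. ∎

## Appendix C. Below the threshold

We prove Theorem 3(a). A low-risk background will absorb the budget. We then hide a higher-risk atom by cancelling its moments with a signed measure that receives almost no treatment. Changing the atom's mass moves the best date.

Fix an integer $m$, to be chosen from $\varepsilon$ alone, and put $\gamma=\min\{\varepsilon/1000,2^{-m-1}\}$. Limits are taken as $\beta\to0$ and $T\to\infty$, with these parameters fixed. Set
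$$
j=\lfloor(1-\varepsilon/2)\min\{k,T\}\rfloor,\qquad h=\sqrt{j/T},\qquad n=2\tau-1,\qquad V=V_{T-1,j}.
$$
Then $j\to\infty$ and $j\log j\le(1-\varepsilon/2)\log(1/\beta)$. Concavity gives $\Lambda(j+1)\ge(1-\varepsilon/2)\tau^\star$. By (2) and (6), eventually
$$
\deg V-n\ge\varepsilon\tau^\star-5\ge\frac\varepsilon3\sqrt{jT}.\tag{14}
$$

### C.1 A background that limits treatment

Put
$$
p_0=\frac1{T\log j},\qquad w_0=\frac{\beta}{\binom Tjp_0^j}\le\beta(j\log j)^j=o(1).
$$
In any population $Q\ge w_0\delta_{p_0}$, the budget constraint bounds the treated fraction of cohort $i\le t$ at date $t$ by
$$
f_{t,i}=\min\Big\{1,\frac\beta{w_0\ell_{t,i}(p_0)}\Big\}\le\min\Big\{1,\frac{2\binom Tjp_0^{j-i}}{\binom ti}\Big\}.\tag{15}
$$
Here we used $(1-p_0)^{2T}\ge1/2$. An individual of risk $p$ is thus treated with probability at most $a_t(p)=\sum_if_{t,i}\ell_{t,i}(p)$. For $t\ge j$ we have $f_{t,j}=1$, so $a_t\ge\ell_{t,j}$. Define
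$$
\Gamma=\max\{\beta,a_1,\dots,a_{T-1}\}\in[\beta,1],\qquad\chi=\log^+(\Gamma/V).
$$

**Lemma 8.** *On $(0,1)$,*
$$
\chi\le\log(1/V)\le Cj\big(1+|\log(p/h^2)|+\log(1/q)\big).\tag{16}
$$
*For each fixed $A>1$, we have $\chi=o(j)$ uniformly on $G_A=\{p:A^{-1}\le p/h^2\le A,\ q\ge A^{-1}\}$.*

*Proof.* The first inequality holds because $\Gamma,V\le1$. For the second, take $s=\min\{T-1,\lfloor j/p\rfloor\}$ in the maximum defining $V$. This gives
$$
V\ge\frac sT\Big(\frac{sp}j\Big)^jq^{2j/p}.
$$
Now use $s\ge\frac12\min\{T,j/p\}$ and $p^{-1}\log(1/q)\le1+\log(1/q)$.

On $G_A$, (16) gives $V\ge e^{-O(j)}$. Put $j_1=j-\lceil j/\sqrt{\log j}\rceil$. By (15), each term of $a_t$ with $i<j_1$ is at most
$$
2\binom Tjp_0^{j-i}p^i\le2(eA)^j(A/j)^{j-i}\le e^{O(j)-j\sqrt{\log j}}.
$$
The sum of these terms is $o(V)$, as is $\beta\le j^{-j}$.

Put $M_i=\max_{i\le s\le T}\ell_{s,i}$. By Lemma 5, the remaining terms sum to at most $H_{t,j_1}\le4jM_{j_1}$. Fix $1\le i\le j$ and let $s$ attain $M_i$.

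- If $s<T$, then $\ell_{s+1,i}\le\ell_{s,i}$ gives $(s+1)z\ge i$. Hence $\ell_{s+1,i+1}/\ell_{s,i}=pq(s+1)/(i+1)\ge q/4$.
- If $s=T$, then $\ell_{T,i+1}/\ell_{T,i}=(T-i)p/((i+1)q)\ge\varepsilon/(4A)$.

In both cases $M_i\le(4A/\varepsilon)M_{i+1}$. Since $j-j_1=o(j)$, it follows that $M_{j_1}\le e^{o(j)}M_{j+1}$. Finally, $V=(j+1)M_{j+1}/(Tpq)\ge M_{j+1}/A$. ∎

### C.2 An atom that the prefix cannot detect

Put $p_1=\gamma h^2$.

**Lemma 9.** *There is $c=c(\varepsilon,\gamma)>0$ such that, for large $j$, some finite signed measure $\lambda$ on $[0,1]$ satisfies*
$$
\int P\,d\lambda=P(p_1)\quad(P\in\Pi_n),\qquad\int\Gamma\,d|\lambda|\le e^{-cj}V(p_1).
$$

*Proof.* It suffices to show that $P\in\Pi_n$ and $|P|\le\Gamma$ imply $|P(p_1)|\le e^{-cj}V(p_1)$. The Hahn–Banach theorem then extends $P/\Gamma\mapsto P(p_1)$ to $C[0,1]$ with the same norm. Dividing its representing measure by $\Gamma$ gives $\lambda$.

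Let $\theta_1\in[2\sqrt\gamma\,h,\pi\sqrt\gamma\,h]$ be the angle of $p_1$, and put $r=\theta_1/2$. The Poisson inequality for trigonometric polynomials, together with (4), gives
$$
\log|P(\theta+\mathrm iy)|\le U_V(\theta+\mathrm iy)-(\deg V-n)|y|+\mathcal P_{|y|}[\chi](\theta).\tag{17}
$$
We average (17) over the circle $|\zeta-\theta_1|=r$. By subharmonicity, the average of the left side is at least $\log|P(p_1)|$.

**The potential term.** For $0<\varphi\le\alpha/2$, convexity gives $\tan(\varphi/2)/\tan(\alpha/2)\le\varphi/\alpha$. Formula (5) then yields $m_\alpha(\varphi)\le\varphi^2/\alpha$. Every angle $\alpha_s$ occurring in $V$ is at least $\sqrt2\,h$. On $[\theta_1-r,\theta_1+r]$, the measure $\mu_V$ therefore has no atoms and has density at most
$$
2T\frac{(3\theta_1/2)^2}{\sqrt2\,h}\le32\gamma\sqrt{jT}.
$$
By Jensen's formula, the average of $U_V$ is
$$
\log V(p_1)+\int\log^+\frac r{|\varphi-\theta_1|}\,d\mu_V(\varphi)\le\log V(p_1)+64\gamma r\sqrt{jT}.
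$$

**The error term.** We show that $\mathcal P_{|y|}[\chi]=o(j)$ uniformly on the circle. For fixed $A$, the contribution from $G_A$ is $o(j)$ by Lemma 8.

For large $A$, an angle $\varphi\in[-\pi,\pi]$ outside $G_A$ has $|\varphi|\le\theta_1/4$ or $|\varphi|\ge3\theta_1$. The Poisson kernel there is at most $C_\gamma h/(h+|\varphi|)^2$. By (16) and the substitution $|\varphi|=h\xi$, such angles with $|\varphi|\le\pi/2$ contribute at most
$$
C_\gamma j\int_{(0,\pi/\sqrt A)\,\cup\,(2\sqrt A,\infty)}\frac{1+|\log\xi|}{(1+\xi)^2}\,d\xi.
$$
For $|\varphi|>\pi/2$, the integrand is at most $C_\gamma jh(1+\log(1/h)+\log(1/q))$. There, either $h<A^{-1/2}$ or the excluded set is just $\{q<1/A\}$. Both contributions, divided by $j$, tend to zero as $A\to\infty$, uniformly in $h\le1$. This proves the claim.

**The degree deficit.** The average of $|y|$ is $2r/\pi$. Combining these estimates with (14) gives
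$$
\log|P(p_1)|\le\log V(p_1)-2r\sqrt{jT}\Big(\frac\varepsilon{3\pi}-32\gamma\Big)+o(j).
$$
The bracket is positive and $r\sqrt{jT}\ge\sqrt\gamma\,j$. ∎

### C.3 When the hidden atom is treated

Write $v(t)=j(T-t)/T$ and $\ell_\star=\ell_{T,j}(p_1)$. We claim that, for large $j$ and every date $t$,
$$
a_t(p_1)\le3\ell_\star e^{-v(t)/4}.\tag{18}
$$
With $v=v(t)$, we have $\binom ti\le e^{-iv/j}\binom Ti$ and $(1-p_1)^{-2(T-t)}\le e^{4\gamma v}$.

For $i\ge j$, the ratio $\ell_{T,i+1}(p_1)/\ell_{T,i}(p_1)$ is at most $1/2$. These terms of $a_t(p_1)$ therefore sum to at most $2\ell_\star e^{-v/4}$.

For $i<j$, apply $\min\{1,x\}\le\sqrt x$ in (15). Also use $\binom Ti\le\binom Tj(j/(T-j))^{j-i}$ and $e^{-iv/j}\le e^{-v}e^{j-i}$. These give
$$
f_{t,i}\ell_{t,i}(p_1)\le\sqrt2\,\ell_\star e^{-v/2+4\gamma v}b^{\,j-i},
\qquad
b=\frac1{p_1}\sqrt{\frac{ep_0j}{T-j}}=O(j^{-1/2}).
$$
Summing proves (18). Since $a_t\ge\ell_{t,j}$, we also obtain $V(p_1)\le3\ell_\star$.

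### C.4 Proof of Theorem 3(a)

For $l=1,\dots,m$, put
$$
t_l=T-\lceil2^lT/j\rceil,\qquad v_l=v(t_l)\in[2^l,2^l+1],\qquad w_l=\frac\beta{\ell_{t_l,j}(p_1)}.
$$
Since $t_l=(1-o(1))T$, eventually $t_l\ge\tau$ and $t_l-j\ge\varepsilon T/4$. Consequently,
$$
\frac{w_l\ell_\star}\beta\le\prod_{s=t_l+1}^T\frac s{s-j}\le e^{4v_l/\varepsilon}.\tag{19}
$$

Let $w=\max_{1\le l\le m}w_l$ and take $\lambda$ from Lemma 9. Then $w\int\Gamma\,d|\lambda|=o(\beta)$. Because $\Gamma\ge\beta$, also $w\|\lambda\|=o(1)$. Define
$$
Q_l=(1-w_0-w\|\lambda\|)\delta_0+w_0\delta_{p_0}+w|\lambda|+w_l(\delta_{p_1}-\lambda).
$$
We have $0\le w|\lambda|-w_l\lambda\le2w|\lambda|$, and $\delta_{p_1}-\lambda$ annihilates $\Pi_n$. The $Q_l$ are therefore compatible probability measures.

At date $t_l$, cohort $j$ under $Q_l$ receives mass $\beta$ from $w_l\delta_{p_1}$, at most $\beta$ from $w_0\delta_{p_0}$, and $o(\beta)$ from the rest. Treating one third of it is feasible. Since $\gamma v_l\le1$,
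$$
W^{t_l}(Q_l)\ge\frac\beta3(1-e^{-\gamma v_l})\ge\frac{\beta\gamma v_l}6.
$$

At any date $t$, the background contributes at most $\beta/\log j$ to welfare. The measure $w|\lambda|-w_l\lambda$ contributes $o(\beta)$. The hidden atom contributes at most $\gamma v\min\{\beta,w_la_t(p_1)\}$, where $v=v(t)$. By (18) and (19), uniformly in $t$,
$$
\frac{W^t(Q_l)}{W^{t_l}(Q_l)}
\le\frac{6v}{v_l}\min\{1,3e^{4v_l/\varepsilon-v/4}\}+o(1)
\le C_\varepsilon\min\Big\{\frac v{v_l},\frac{v_l}v\Big\}+o(1).
$$
For the last step, note that the exponent is at most $-v/(8v_l)$ once $v/v_l\ge32/\varepsilon$. In particular, $C_\varepsilon$ does not depend on $m$ or $\gamma$.

For every $v>0$, the minima on the right sum over $l$ to at most $8$. Hence any distribution on dates has expected efficiency at most $8C_\varepsilon/m+o(1)$ under some $Q_l$. Choose $m\ge16C_\varepsilon/\varepsilon$. Every $t_l$ is available, so the bound applies to both $\rho$ and $\rho_{\rm av}$. ∎

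## Appendix D. The fixed-horizon floor

**Proof of Theorem 4.** A uniform choice among the available dates is optimal with probability at least $1/(T-\tau)$. This gives the upper bound on $\rho_{\rm av}$ for every budget.

For the lower bound, let $x\to0$ and put $a=x^{2/3}$ and $b=x^{1/3}$. Implied constants in this proof may depend on $T$. Take left nodes $x,2x,\dots,(\tau+1)x$ and right nodes $1-x,\dots,1-(\tau-1)x$, with no right nodes when $\tau=1$. The Lagrange polynomials $L$ of these $2\tau$ nodes satisfy
$$
\begin{array}{lll}
\text{left node:}&L(1-a)=O(a^{\tau-1}x^{-\tau}),&L(b)=O((b/x)^\tau),\\[2pt]
\text{right node:}&L(1-a)=O((a/x)^{\tau-2}),&L(b)=O(b^{\tau+1}x^{2-\tau}).
\end{array}
$$

For each $s\in\{\tau,\dots,T-1\}$, put
$$
\nu_s=x^sa^{1-s}\delta_{1-a}+(x/b)^s\delta_b.
$$
Let $\tilde\nu_s$ give each node the signed mass $\int L\,d\nu_s$. Then $\nu_s-\tilde\nu_s$ annihilates $\Pi_{2\tau-1}$. Because $s\ge\tau$, the node masses are $O(1)$ on the left and $O(x^2/a)$ on the right.

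Let $B$ give mass one to each left node and mass $x^2/a$ to each right node. Choose $\xi>0$, independent of $x$, such that $\xi|\tilde\nu_s|\le B/2$ for all $s$. Then
$$
Q_s=\frac{B+\xi(\nu_s-\tilde\nu_s)}{\|B\|}
$$
defines a compatible family of probability measures.

The top cohort at date $t$ has kernel $p^tq^{t-1}$. Its mass under $Q_s$ splits as follows.

| Source | Mass in the top cohort | Limit of $u^t$ |
|---|---|---|
| Left nodes | $\Theta(x^t)$ | $0$ |
| Right nodes | $o(x^t)$ | $1$ |
| Atom $1-a$ | $\Theta(x^t(a/x)^{t-s})$ | $1$ |
| Atom $b$ | $\Theta(x^t(b/x)^{t-s})$ | $0$ |

The left nodes dominate for $t<s$, and the atom $b$ dominates for $t>s$. At $t=s$, the atom $1-a$ has a share bounded away from zero. The mean benefit of the top cohort is therefore bounded away from zero at $s$ and tends to zero at every other date.

Given $\varepsilon>0$, fix a sufficiently small $x$. For every $\beta$ below all these top-cohort masses, only the top cohort is treated, so $W^t(Q_s)\le\varepsilon W^s(Q_s)$ whenever $t\ne s$. Any distribution on dates gives probability at most $1/(T-\tau)$ to some $s\ge\tau$. Its expected regret under $Q_s$ is at least $1-1/(T-\tau)-\varepsilon$, for both available and unrestricted dates. ∎
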